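\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dP}{\dot{\mathcal P}}
\newcommand{\eps}{\varepsilon}

\title{Short proofs of the information bound and of efficiency
in censored transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dabrowska (2006) found the efficient score in semiparametric transformation
models for right-censored data. She showed that the associated $Z$-estimators
and one-step estimators have a normal limit which is unaffected by the choice of
the estimator of the transformation. We give short proofs of these results under
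weaker smoothness assumptions. The efficient score comes from a projection onto
the graph of a Volterra operator. The limit theorem comes from expanding the
compensator while leaving the estimated weight as it is. The error in the
transformation is then absorbed into the weight, where only consistency and
bounded variation matter.
\end{abstract}

\section{Introduction}

In the regression model of Cox \cite{cox}, a failure time $T$ has cumulative
hazard $\Gamma(t)e^{\theta^\top z}$ given the covariate $Z=z$. Transformation
models replace this product by
\begin{equation}\label{model}
\bar A(t,z)=A(\Gamma(t),\theta,z),
\end{equation}
where $\Gamma$ is unknown and increasing, and $A$ is a known parametric family of
cumulative hazards, called the core model. Proportional odds and frailty
regressions are of this form.

Efficiency of nonparametric maximum likelihood has been proved for several
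classes of core models \cite{mrv,klf,zl}, and Slud and Vonta \cite{sv} studied a
modified profile likelihood. For uncensored data, the efficient score was
obtained from a Sturm--Liouville problem; see \cite{br,bkrw}. Mao \cite{mao} gives
general formulas for the information operators of such models. Dabrowska
\cite{d2}, building on \cite{d1}, proved two results for general core models and
censored data. Her Proposition 2.1 gives the projection onto the orthocomplement
of the nuisance tangent space, and allows $\Gamma$ to be unbounded. Her main limit
theorem, Proposition 4.1, with its one-step version, Proposition 4.2, shows that
any $\sqrt n$-consistent estimator of $\Gamma$ satisfying mild stability
conditions can be substituted into the projected score. We know of no other proof
of these results in this generality.

The proof of the limit theorem in \cite{d2} splits the score at the true parameter
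into four terms and its increment into seven. It linearizes the estimated weight
in both $\theta$ and $\Gamma$, uses maximal inequalities for $U$-processes of degree
up to four, and ends with a contraction argument. We replace these steps by one
identity. If $W_n$ is the estimated weight, $M$ the failure martingale and $\Delta$
the error in the transformation, then the estimating function equals
\[
\Pn\int (W_n+\lambda_n\Delta)\,dM-H_n(\theta-\theta_0)
\]
up to a quadratic remainder, for an explicit function $\lambda_n$ and matrix $H_n$.
The identity needs only Taylor's formula for the core hazard and Fubini's theorem.
A single bracketing argument then replaces the integrand by its limit.

The propositions, estimators and examples below are Dabrowska's, and we keep her
numbering of propositions and conditions. Separating an estimating function into
an empirical process and a drift is standard \cite[Section 25.8]{vdv}, and so is
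the use of Donsker classes of functions of bounded variation in these models
\cite{mur,mrv}. Projection onto the graph of an operator goes back to von Neumann
\cite{vn}. Our contribution is the identity above and the reduction of the
information calculation to such a graph.

Section 2 derives the information bound, and Section 3 checks its integrability
condition in two examples. The limit theorems are stated in Section 4 and proved
in Section 5.

\section{Information bound}

\subsection{Martingale identities}

We observe $X=T\wedge T'$, $\delta=1(T\le T')$ and $Z\sim\mu$. Given $Z$, the times
$T$ and $T'$ are independent, with cumulative hazards $\bar A$ and $\bar A_c$, and
$\bar A$ is continuous. Put $Y(t)=1(X\ge t)$, $N(t)=\delta 1(X\le t)$ and
$\tau=\sup\{t:EY(t)>0\}$. Time integrals without limits are over $[0,\tau]$. Let
$dM=dN-Y\,d\bar A$, let $Q$ be the subdistribution of $(X,Z)$ on $\{\delta=1\}$, and
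define $M_c$ and $Q_c$ in the same way for censoring.

The map $w\mapsto\int w(t,Z)\,dM$ is an isometry of $L_2(Q)$ onto a closed subspace
$\mathcal M$ of $L_2^0(P)$. Let $\dP_3$ be the closure of
$\{\int w\,dM_c:w\in L_2(Q_c)\}$ and let $\dP_4=L_2^0(\mu)$. These three spaces are
mutually orthogonal \cite[Chapter 2]{fh}. Moreover,
\begin{equation}\label{dec}
L_2^0(P)=\mathcal M\oplus\dP_3\oplus\dP_4,\qquad
\Pi(b\,|\,\mathcal M)=\int R_1[b]\,dM,
\end{equation}
where $\Pi$ denotes projection and $R_1[b](t,z)=b(t,1,z)-E[b\,|\,X\ge t,Z=z]$.

For absolutely continuous distributions, \eqref{dec} is Proposition 3.1 of Nan,
Emond and Wellner \cite{new}. Here is a proof which allows atoms in the censoring
distribution. Put $\bar b(t)=E[bY(t)|Z]$. For bounded $w$, Fubini's theorem gives
\[
E\Big[b\int w\,dM\Big]=E[b\delta w(X,Z)]-E\int w\bar b\,d\bar A=\int wR_1[b]\,dQ,
\]
which identifies the projection. The first equality also holds with
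$(M_c,1-\delta,\bar A_c)$ in place of $(M,\delta,\bar A)$. Let $b$ be orthogonal to all
three spaces, so that $E[b|Z]=0$. Adding the two equalities with $w=c(Z)1(u<t)$
gives $\bar b(t)=-\int_{[0,t)}\bar b\,d(\bar A+\bar A_c)$. By Gronwall's inequality
$\bar b(t)=0$ wherever $P(X\ge t|Z)>0$, and hence everywhere. The two equalities
now give $b=0$.

\subsection{Assumptions and notation}

Suppose that \eqref{model} holds with parameters $(\theta_0,\Gamma_0)$. We retain only
those parts of the conditions of \cite{d2} that we use.

\begin{con}
The set $\Theta\subset\mathbb R^d$ is open and the core model has finite
information. Its hazard rate $\alpha(x,\theta,z)$ is positive for $x\ge0$, and
$\alpha(0,\theta,z)$ lies between two positive constants. The function
$\ell=\log\alpha$ has continuous derivatives $\ell'$ in $x$ and $\dot\ell$ in $\theta$.
\end{con}

\begin{con}
The function $\Gamma_0$ is finite, continuous and increasing on $[0,\tau)$, with
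$\Gamma_0(0)=0$. The parameters $\bar A_c$ and $\mu$ are unrestricted and carry no
information on $(\theta,\Gamma)$.
\end{con}

A function of $(x,\theta,z)$ written without arguments is evaluated at
$(\Gamma_0(t),\theta_0,Z)$. ``Locally integrable'' means $\Gamma_0$-integrable on
$[0,t]$ for every $t<\tau$. The score for $\theta$ is $\int\dot\ell\,dM$. The scores
for $\Gamma$ are $\int w\,dM$, with $w$ in
\[
\mathcal T=\Big\{g+\ell'\int_0^{\cdot}g\,d\Gamma_0:\ g\text{ locally integrable}\Big\}
\cap L_2(Q).
\]
Their closed span is $\dP_2$, and the nuisance tangent space is
$\dP_\eta=\dP_2+\dP_3+\dP_4$.

Put $\nu=EN$ and
\[
s(t)=E[Y(t)\alpha],\qquad e[w](t)=E[Y(t)\alpha\,w(t,Z)]/s(t).
\]
Then $d\nu=s\,d\Gamma_0$ and $\int w\,dQ=\int e[w]\,d\nu$. For $u\le t<\tau$ we have
$s(u)\ge E[Y(t)\min_{x\le\Gamma_0(t)}\alpha(x,\theta_0,Z)]>0$, so elements of
$L_2(\nu)$ are locally integrable. Let $\cov$ and $\var$ refer to the expectation
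$e[\cdot](t)$, and define
\begin{gather*}
a=e[\ell'],\qquad v=\var[\ell'],\qquad dB=v\,d\nu,\qquad dC=s^{-2}d\nu,\\
p(u,t)=\exp\Big(-\int_u^t\frac as\,d\nu\Big),\qquad
K(t,t')=\int_0^{t\wedge t'}p(u,t)p(u,t')\,C(du),\\
D[f](t)=-\int_0^tp(u,t)\frac{e[f](u)}{s(u)}\,\nu(du).
\end{gather*}

\begin{con}
These quantities are defined, that is, $v<\infty$ almost everywhere and $a$ is
locally integrable. In addition,
\[
\kappa=\iint_{u\le t}p(u,t)^2\,C(du)B(dt)<\infty.
\]
\end{con}

\subsection{Information bound}

For $f\in L_2(Q)$, consider the Fredholm equation
\begin{equation}\label{fred}
\varphi(t)+\int K(t,u)\varphi(u)B(du)=-D[f](t)+\int K(t,u)\cov[f,\ell'](u)\,\nu(du).
\end{equation}
Given its solution, put
\begin{gather*}
\rho=\cov[f,\ell']-v\varphi,\qquad q(t)=\int_t^\tau p(t,u)\rho(u)\,\nu(du),\\
W=f-e[f]-(\ell'-a)\varphi-q/s,\qquad U(f)=\int W\,dM.
\end{gather*}

\begin{prop}
Under Conditions 2.1--2.3, equation \eqref{fred} has a unique solution that is
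square integrable for $B$. Furthermore,
\begin{itemize}
\item[(i)] $U(f)\perp\dP_\eta$ for $f\in L_2(Q)$;
\item[(ii)] $\Pi(b\,|\,\dP_\eta^\perp)=U(R_1[b])$ for $b\in L_2^0(P)$;
\item[(iii)] $\dP_\eta^\perp=\{U(f):f\in L_2(Q)\}$.
\end{itemize}
\end{prop}

\begin{proof}
Define $J:L_2(\nu)\to L_2(B)$ and its adjoint by
\[
Jk(t)=\int_0^tp(u,t)k(u)\,\Gamma_0(du),\qquad
J^*y(u)=\frac1{s(u)}\int_u^\tau p(u,t)y(t)\,B(dt).
\]
The Cauchy--Schwarz inequality gives $\|J\|^2\le\kappa$, and $JJ^*$ has kernel $K$.

By variation of constants, the substitution $k=g+a\int_0^\cdot g\,d\Gamma_0$ is a
bijection of the locally integrable functions, with $\int_0^\cdot g\,d\Gamma_0=Jk$.
It turns $g+\ell'\int_0^\cdot g\,d\Gamma_0$ into
\[
Sk=k+(\ell'-a)Jk,\qquad\text{and}\qquad \|Sk\|_Q^2=\|k\|_\nu^2+\|Jk\|_B^2 .
\]
Hence $\mathcal T=\{Sk:k\in L_2(\nu)\}$, an isometric copy of the graph of $J$.

Let $\beta=\cov[f,\ell']/v$, with $0/0=0$. Since $\beta^2v\le\var[f]$, we have
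$\beta\in L_2(B)$. Equation \eqref{fred} reads $(I+JJ^*)\varphi=Je[f]+JJ^*\beta$. It has
a unique solution in $L_2(B)$ because $I+JJ^*\ge I$, and it then determines
$\varphi(t)$ for every $t<\tau$. As $\rho=v(\beta-\varphi)$ and $q/s=J^*(\beta-\varphi)$, the
equation says that
\begin{equation}\label{phi}
\varphi=J(e[f]+q/s).
\end{equation}
Therefore $f-W=S(e[f]+q/s)\in\mathcal T$. Also $e[W]=-q/s$ and $\cov[W,\ell']=\rho$,
so for every $k\in L_2(\nu)$,
\[
\langle W,Sk\rangle_Q
=-\langle J^*(\beta-\varphi),k\rangle_\nu+\langle\beta-\varphi,Jk\rangle_B=0 .
\]
Thus $W=\Pi(f|\mathcal T^\perp)$. By \eqref{dec}, $\dP_\eta^\perp$ is the image of
$\mathcal T^\perp$ under the isometry $w\mapsto\int w\,dM$, and (i)--(iii) follow.
\end{proof}

For $f$ with values in $\mathbb R^d$ we apply this to each coordinate, and set
\begin{align*}
\Sigma_0&=EU(f)^{\otimes2}=\int\var[f-\ell'\varphi]\,d\nu+\int q^{\otimes2}dC,\\
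V&=\int\cov\big[f-\ell'\varphi,\ \dot\ell+\ell'D[\dot\ell]\big]\,d\nu .
\end{align*}
In the last covariance, the first argument differs from $W$ by a function of $t$
alone. The second, once centered, is $\dot\ell-Se[\dot\ell]$. Since
$W\perp\mathcal T$,
\begin{equation}\label{V}
V=\int e[W\dot\ell^\top]\,d\nu .
\end{equation}
For $f=\dot\ell$, the variable $U(f)$ is the efficient score and $V=\Sigma_0$ is the
efficient information.

\section{Examples}

The two examples of \cite{d2} can be checked together, using essentially the
bounds given there. At $\theta_0$, the generalized odds ratio model with bounded
covariates has hazard proportional to $(x+c(z))^{-1}$, and the linear hazard model
has hazard proportional to $x+c(z)$. In both, $0<c_1\le c(z)\le c_2<\infty$.

For $u\le t$ write $x=\Gamma_0(u)$, $y=\Gamma_0(t)$ and $\omega=(y+c_1)/(x+c_1)$. In both
models $v(t)\le(c_2-c_1)^2(y+c_1)^{-4}$. In the first, $p(u,t)\le\omega$ and
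$s(t)\le s(u)$. In the second, $p(u,t)\le1$ and $s(t)\le\omega s(u)$. Hence
$p(u,t)^2s(t)/s(u)\le\omega^2$, and
\[
\kappa\le(c_2-c_1)^2\iint_{0\le x\le y}\frac{dx\,dy}{(x+c_1)^2(y+c_1)^2}
=\frac{(c_2-c_1)^2}{2c_1^2}.
\]
This bound holds with or without censoring.

\section{Estimation}

Let $\Pn$ be the empirical measure of $n$ independent observations. Let
$\|\cdot\|_\infty$ be the supremum norm on $[0,\tau]$, and let $\|\cdot\|_{bv}$ be this
norm plus the total variation. Write $\Theta_n$ for the ball of radius $\eps_n$ about
$\theta_0$, and put
\[
r=|\theta-\theta_0|+n^{-1/2}.
\]
All order symbols are uniform over $\Theta_n$. For instance, $\xi_{n\theta}=o_P(r)$ means
that $\sup_{\theta\in\Theta_n}|\xi_{n\theta}|/r\to0$ in outer probability.

For each $\theta$, let $\Gamma_{n\theta}\ge0$ be a right-continuous estimator of the
transformation. As an integrator, it gives mass $\Gamma_{n\theta}(t)$ to $[0,t]$. Fix a
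function $f(x,\theta,z)$ with values in $\mathbb R^d$, and let $\varphi_{n\theta}$ be an
estimator of the corresponding solution $\varphi$ of \eqref{fred}.

\begin{con}
(i) $\eps_n\to0$ and $\sqrt n\eps_n\to\infty$. (ii) $P(T'=\tau)>0$.
(iii) We have
\[
\|\Gamma_{n\theta_0}-\Gamma_0\|_\infty=O_P(n^{-1/2}),\quad
\|\Gamma_{n\theta}-\Gamma_{n\theta_0}\|_\infty=O_P(r),\quad
\|\Gamma_{n\theta}\|_{bv}=O_P(1).
\]
\end{con}

\begin{con}
There is a closed ball $\Theta_0$ about $\theta_0$ such that, for every $x_0<\infty$, the
functions $f$, $\ell'$ and $\dot\ell$ are bounded and Lipschitz in
$(x,\theta)\in[0,x_0]\times\Theta_0$, uniformly in $z$.
\end{con}

\begin{con}
(i) $V$ is nonsingular. (ii) $\|\varphi_{n\theta}-\varphi\|_\infty=o_P(1)$ and
$\|\varphi_{n\theta}\|_{bv}=O_P(1)$.
\end{con}

Condition 4.2 of \cite{d2} implies ours, because its envelope functions are
continuous. It also requires Lipschitz derivatives $f'$ and $\ell''$, which we do not
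need.

Condition 4.1(iii) forces $\Gamma_0(\tau)<\infty$, and then (ii) gives $P(X\ge\tau)>0$.
Fix $x_0=\Gamma_0(\tau)+1$. By Conditions 2.1 and 4.2, on $[0,x_0]\times\Theta_0$ the hazard
$\alpha$ is bounded away from zero and infinity and has a Lipschitz gradient,
uniformly in $z$. Consequently $\inf_{[0,\tau]}s>0$, Condition 2.3 holds
automatically, and $\varphi$ is bounded by \eqref{phi}.

We now suppress $\theta$ and write $\Gamma_n$, $\varphi_n$, and
$b_n=b(\Gamma_n(t),\theta,Z)$ for any function $b(x,\theta,z)$. The sample version of a
quantity from Section 2 carries the subscript $n$. It is obtained by replacing
$E,\alpha,f,\ell',\dot\ell,\varphi$ by $\Pn,\alpha_n,f_n,\ell_n',\dot\ell_n,\varphi_n$. In
particular $\nu_n=\Pn N$, $s_n=\Pn[Y\alpha_n]$, $e_n[w]=\Pn[Y\alpha_nw]/s_n$, and
\begin{gather*}
p_n(t,u)=\exp\Big(-\int_{[t,u)}\frac{a_n}{s_n}\,d\nu_n\Big),\qquad
q_n(t)=\int_{[t,\tau]}p_n(t,u)\rho_n(u)\,\nu_n(du),\\
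W_n=f_n-e_n[f_n]-(\ell_n'-a_n)\varphi_n-q_n/s_n .
\end{gather*}
The estimating function of \cite{d2} is
\[
U_n(\theta)=\Pn\int W_n\,(dN-Y\alpha_n\,d\Gamma_n).
\]
Uncensored times are almost surely distinct, so the atoms of $\nu_n$ have size $1/n$.
Other endpoint conventions in $p_n$ and $q_n$ therefore change $U_n$ only by
$O_P(1/n)$.

\begin{prop}
Under Conditions 2.1, 2.2 and 4.1--4.3, there is a sequence $\hat\theta$ with
$P(\hat\theta\in\Theta_n)\to1$ and $U_n(\hat\theta)=o_P(n^{-1/2})$. Every such sequence
satisfies
\begin{equation}\label{limit}
\sqrt n(\hat\theta-\theta_0)=V^{-1}\sqrt n\,\Pn U(f)+o_P(1)
\ \Rightarrow\ \mathcal N\big(0,V^{-1}\Sigma_0(V^{-1})^\top\big).
\end{equation}
\end{prop}

\begin{prop}
Under the same conditions, let $\tilde\theta$ be $\sqrt n$-consistent and let
$V_n(\theta)$ be the sample version of $V$. Then \eqref{limit} holds for
$\hat\theta=\tilde\theta+V_n(\tilde\theta)^{-1}U_n(\tilde\theta)$.
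\end{prop}

With $f=\dot\ell$, both estimators have the efficient influence function, and their
asymptotic covariance is $\Sigma_0^{-1}$.

\section{Proof of Propositions 4.1 and 4.2}

\subsection{An auxiliary lemma}

We use two textbook facts \cite[Example 19.11, Theorems 19.5 and 18.14]{vdv}. A
bracket of size $\eps$ is the set of functions lying between two given functions at
$L_2$-distance at most $\eps$.
\begin{itemize}
\item[(E1)] For fixed $c$ and any measure of mass at most one, the set
$\{y:\|y\|_{bv}\le c\}$ is covered by $\exp(O(1/\eps))$ brackets of size $\eps$, as
$\eps\downarrow0$.
\item[(E2)] A class of measurable functions with this covering property in $L_2(P)$
is Donsker. In particular, if $\sigma_n\to0$, then $(\Pn-P)(m-m')=o_P(n^{-1/2})$
uniformly over pairs in the class with $\|m-m'\|_{L_2(P)}\le\sigma_n$.
\end{itemize}

Call random functions $y_n=y_{n\theta}$ on $[0,\tau]$ \emph{tame with limit $y$} if $y$ is
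nonrandom, $\|y_n-y\|_\infty=o_P(1)$ and $\|y_n\|_{bv}=O_P(1)$. The limit then has
bounded variation. By assumption, $\Gamma_n$ and $\varphi_n$ are tame. We work on the
event that $\Gamma_n\le x_0$ for all $\theta\in\Theta_n$, whose probability tends to one.
Integrals against $M$ are taken pathwise, so the integrands need not be
predictable.

\begin{lem}
(i) The functions $s_n$, $a_n$, $e_n[f_n]$, $\rho_n$, $q_n$, $e_n[W_n\ell_n']$ and
$e_n[W_n\dot\ell_n^\top]$ are tame, with their population versions as limits. Also
$V_n=V+o_P(1)$.

(ii) If $\gamma_n$ is tame with limit zero, then
\[
\Pn\int(W_n+\gamma_n)\,dM=\Pn U(f)+o_P(n^{-1/2}).
\]
\end{lem}

\begin{proof}
(i) The following three operations produce tame functions.

(a) If $b$ is bounded and Lipschitz in $(x,\theta)$, uniformly in $z$, then $\Pn[Yb_n]$ is
tame with limit $E[Yb]$. Indeed, each summand has variation at most a constant times
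$1+\|\Gamma_n\|_{bv}$, and $b_n-b=O_P(r)$. For fixed $x$, the Glivenko--Cantelli theorem
gives $(\Pn-P)[Y(t)b(x,\theta_0,Z)]\to0$ uniformly in $t$. A finite grid makes this
uniform in $x\le x_0$.

(b) Sums, products and exponentials of tame functions are tame. So are reciprocals,
when the limit is bounded away from zero.

(c) If $\|y_n-y\|_\infty=o_P(1)$ with $y$ bounded, measurable and nonrandom, then
$\int_0^\cdot y_n\,d\nu_n$ is tame with limit $\int_0^\cdot y\,d\nu$, under either
endpoint convention. Its variation is at most $\|y_n\|_\infty$. Its error is at most
$\|y_n-y\|_\infty+\sup_t|\int_0^ty\,d(\nu_n-\nu)|$, which is $o_P(1)$ by the
Glivenko--Cantelli theorem.

Since $p_n(t,u)=p_n(0,u)/p_n(0,t)$, every quantity in (i) is built from $\varphi_n$ and
averages of type (a) by finitely many uses of (b) and (c).

(ii) Put $F((x,\theta,\psi,g),z)=f(x,\theta,z)-\ell'(x,\theta,z)\psi-g$. Then
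$W_n+\gamma_n=F(y_n(t),Z)$, where
\[
y_n=\big(\Gamma_n,\ \theta,\ \varphi_n,\ e_n[f_n]-a_n\varphi_n+q_n/s_n-\gamma_n\big).
\]
By (i), $y_n$ is tame, and its limit $y_0$ satisfies $F(y_0(t),Z)=W$.

Let $\mathcal Y_c$ consist of the functions $y$ with $\|y\|_{bv}\le c$ whose first two
components take values in $[0,x_0]\times\Theta_0$. For $y\in\mathcal Y_c$ put
$m_y=\int F(y(t),Z)\,dM$, which has mean zero. Since $F$ is Lipschitz on bounded sets,
there is a constant $L$ with
\begin{equation}\label{lip}
|m_y-m_{y'}|\le L\int|y-y'|\,d\bar N,\qquad d\bar N=dN+Y\alpha\,d\Gamma_0 .
\end{equation}
Here $E\bar N=2\nu$, and $\bar N(\tau)$ is bounded by a constant $c_0$.

Apply (E1) to each coordinate. This splits $\mathcal Y_c$ into $\exp(O(1/\eps))$ cells,
on each of which $|y-y'|\le w$ for some $w$ with $\|w\|_\nu\le\eps$. Fix $y'$ in a cell.
By \eqref{lip}, all $m_y$ from that cell lie between $m_{y'}\pm L\int w\,d\bar N$, and
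\[
E\Big(\int w\,d\bar N\Big)^2\le c_0E\int w^2d\bar N\le2c_0\eps^2 .
\]
So (E2) applies to $\{m_y:y\in\mathcal Y_c\}$. For large $c$ and $n$, the set
$\mathcal Y_c$ contains $y_0$ and all $y_{n\theta}$ with probability arbitrarily close to
one. Finally, \eqref{lip} gives $|m_{y_n}-m_{y_0}|\le Lc_0\|y_n-y_0\|_\infty=o_P(1)$.
Hence $\Pn(m_{y_n}-m_{y_0})=o_P(n^{-1/2})$.
\end{proof}

\subsection{Proof of the propositions}

Put $h=\theta-\theta_0$ and $\Delta=\Gamma_n-\Gamma_0$, so that $\|\Delta\|_\infty=O_P(r)$ and
$\|\Delta\|_{bv}=O_P(1)$. The definition of $W_n$ gives
\[
\Pn[Y\alpha_nW_n]=-q_n,\qquad \lambda_n:=e_n[W_n\ell_n']=\rho_n-a_nq_n/s_n .
\]
Since $dN-Y\alpha_n\,d\Gamma_n=dM-Y\alpha_n\,d\Delta-Y(\alpha_n-\alpha)\,d\Gamma_0$, we have exactly
\begin{equation}\label{exact}
U_n(\theta)=\Pn\int W_n\,dM+\int q_n\,d\Delta-\int\Pn[YW_n(\alpha_n-\alpha)]\,d\Gamma_0 .
\end{equation}

Consider the second term. The step function $q_n$ has $q_n(\tau+)=0$, and at each atom
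$t$ of $\nu_n$,
\[
q_n(t)=\frac{\rho_n(t)}n+\exp\Big(-\frac{a_n(t)}{ns_n(t)}\Big)q_n(t+).
\]
The functions $\rho_n$, $a_n/s_n$ and $q_n$ are uniformly $O_P(1)$. Hence
$q_n(t)-q_n(t+)=\lambda_n(t)/n+O_P(n^{-2})$, uniformly over the atoms. Summing at most $n$
jumps gives $q_n(t)=\int_{[t,\tau]}\lambda_n\,d\nu_n+O_P(1/n)$, and Fubini's theorem yields
\[
\int q_n\,d\Delta=\int\lambda_n\Delta\,d\nu_n+O_P(1/n).
\]

For the third term, expand the core hazard about the \emph{estimated} point
$(\Gamma_n(t),\theta)$. Its gradient is Lipschitz, so uniformly in $t$ and $z$,
\[
\alpha_n-\alpha=\alpha_n(\ell_n'\Delta+\dot\ell_n^\top h)+O_P(r^2).
\]
With $H_n=\int e_n[W_n\dot\ell_n^\top]s_n\,d\Gamma_0$, this gives
\[
\int\Pn[YW_n(\alpha_n-\alpha)]\,d\Gamma_0=\int\lambda_n\Delta\,s_n\,d\Gamma_0+H_nh+O_P(r^2).
\]

The same integrand $\lambda_n\Delta$ appears in both terms. The two integrators differ by
\[
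d\nu_n-s_n\,d\Gamma_0=\Pn\,dM+\Pn[Y(\alpha-\alpha_n)]\,d\Gamma_0=\Pn\,dM+O_P(r)\,d\Gamma_0 .
\]
As $1/n\le r^2$, equation \eqref{exact} becomes
\begin{equation}\label{key}
U_n(\theta)=\Pn\int(W_n+\lambda_n\Delta)\,dM-H_nh+O_P(r^2).
\end{equation}
By Lemma 5.1(i) and \eqref{V}, $H_n=V+o_P(1)$, and $\lambda_n\Delta$ is tame with limit zero.
Also $r\to0$ uniformly on $\Theta_n$. Lemma 5.1(ii) therefore turns \eqref{key} into
\begin{equation}\label{lin}
U_n(\theta)=\xi_n-V(\theta-\theta_0)+o_P(r),\qquad \xi_n=\Pn U(f).
\end{equation}

The central limit theorem gives $\sqrt n\xi_n\Rightarrow\mathcal N(0,\Sigma_0)$. The point
$\theta_0+V^{-1}\xi_n$ thus lies in $\Theta_n$ with probability tending to one, and
$U_n=o_P(n^{-1/2})$ there by \eqref{lin}. Conversely, any sequence as in Proposition 4.1
satisfies
\[
V(\hat\theta-\theta_0)=\xi_n+o_P(|\hat\theta-\theta_0|+n^{-1/2}).
\]
Since $V$ is nonsingular, this gives first $\hat\theta-\theta_0=O_P(n^{-1/2})$ and then
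\eqref{limit}.

For Proposition 4.2, $\tilde\theta\in\Theta_n$ with probability tending to one, and
$V_n(\tilde\theta)=V+o_P(1)$. By \eqref{lin},
\[
\hat\theta-\theta_0=\tilde\theta-\theta_0+V^{-1}\{\xi_n-V(\tilde\theta-\theta_0)\}+o_P(n^{-1/2})
=V^{-1}\xi_n+o_P(n^{-1/2}).
\]
This proves both propositions.\hfill$\Box$

\subsection{Verification of Condition 4.3}

Condition 4.3(ii) is a hypothesis of the propositions. In \cite{d2} it is checked
for the solution $\varphi_n$ of the sample version of \eqref{fred}, by means of the
explicit resolvent from \cite{d1}. Positivity of the kernel is enough for this. We
assume Conditions 2.1, 2.2, 4.1 and 4.2, which suffice for rules (a)--(c), and treat
one coordinate of $f$ at a time.

Write the sample equation as $(I+\mathcal K_n)\varphi_n=\zeta_n$, where
$\mathcal K_ny(t)=\int K_n(t,u)y(u)B_n(du)$ and
\[
K_n(t,u)=\int_{[0,t\wedge u]}p_n(w,t)p_n(w,u)\,C_n(dw).
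\]
This is a Gram kernel, so $\mathcal K_n\ge0$ on the finite-dimensional space $L_2(B_n)$.
For every bounded $\zeta$, the equation $(I+\mathcal K_n)y=\zeta$ has a unique solution in
that space, with $\|y\|_{B_n}\le\|\zeta\|_{B_n}$. The formula $y=\zeta-\mathcal K_ny$ extends it to
$[0,\tau]$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{inv}
\|y\|_\infty\le\big(1+B_n(\tau)\sup K_n\big)\|\zeta\|_\infty=O_P(1)\|\zeta\|_\infty .
\end{equation}

Suppose that $y_n$ converges as in rule (c). Then, by (a)--(c),
\[
\int K_n(t,u)y_n(u)\,\nu_n(du)
=\int_{[0,t]}p_n(w,t)\,C_n(dw)\int_{[w,\tau]}p_n(w,u)y_n(u)\,\nu_n(du)
\]
is tame, with its population version as limit. The same holds for $D_n[f_n]$, and
hence for $\zeta_n$ and $\mathcal K_n\varphi$. Equation \eqref{fred} now shows that
\[
(I+\mathcal K_n)(\varphi_n-\varphi)=\zeta_n-\varphi-\mathcal K_n\varphi=o_P(1)
\]
uniformly on $[0,\tau]$. By \eqref{inv}, $\|\varphi_n-\varphi\|_\infty=o_P(1)$. It follows that
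$\mathcal K_n\varphi_n$ is tame, and so is $\varphi_n=\zeta_n-\mathcal K_n\varphi_n$. This is
Condition 4.3(ii).

\begin{thebibliography}{99}

\bibitem{bkrw} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A.
(1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}.
Johns Hopkins University Press.

\bibitem{br} Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of
ranks and covariates in transformation models. In \emph{Festschrift for Lucien
Le Cam}, 43--54. Springer.

\bibitem{cox} Cox, D. R. (1972). Regression models and life-tables.
\emph{J. Roy. Statist. Soc. B} 34, 187--220.

\bibitem{d1} Dabrowska, D. M. (2006). Estimation in a class of semiparametric
transformation models. \emph{IMS Lecture Notes Monogr. Ser.} 49, 131--169.
arXiv:math/0511506.

\bibitem{d2} Dabrowska, D. M. (2006). Information bounds and efficient estimation
in a class of censored transformation models. arXiv:math/0608088.

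\bibitem{fh} Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes
and Survival Analysis}. Wiley.

\bibitem{klf} Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference
for univariate proportional hazards frailty regression models.
\emph{Ann. Statist.} 32, 1448--1491.

\bibitem{mao} Mao, L. (2018). A unified approach to calculation of information
operators in semiparametric models. arXiv:1810.06138.

\bibitem{mur} Murphy, S. A. (1995). Asymptotic theory for the frailty model.
\emph{Ann. Statist.} 23, 182--198.

\bibitem{mrv} Murphy, S. A., Rossini, A. J. and van der Vaart, A. W. (1997).
Maximum likelihood estimation in the proportional odds model.
\emph{J. Amer. Statist. Assoc.} 92, 968--976.

\bibitem{new} Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds
for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.

\bibitem{sv} Slud, E. V. and Vonta, F. (2005). Efficient semiparametric estimators
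via modified profile likelihood. \emph{J. Statist. Plann. Inference} 129, 339--367.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem{vn} von Neumann, J. (1932). \"Uber adjungierte Funktionaloperatoren.
\emph{Ann. of Math.} 33, 294--310.

\bibitem{zl} Zeng, D. and Lin, D. Y. (2006). Efficient estimation of
semiparametric transformation models for counting processes.
\emph{Biometrika} 93, 627--640.

\end{thebibliography}
\end{document}
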